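\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of strong convergence for Tikhonov regularized inertial primal-dual dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, He and Long introduced a slowly damped, Tikhonov regularized primal-dual system for convex-concave bilinear saddle point problems. Their main theorem states that its trajectories approach the minimal norm saddle point along a sequence of times, and converge to it if they eventually stay inside or outside a certain ball. We give a short proof based on one differential inequality for an energy with three terms. It uses no Tikhonov approximation curve and no case distinction, needs fewer hypotheses, and gives convergence of the whole trajectory without the ball condition. The original proof restricts a constant $M$ that the statement leaves free. We show that the statement can fail for large $M$, and we determine exactly for which parameters it holds. The two convergence rate theorems of the same paper are also recovered.
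\end{abstract}

\noindent\textbf{Keywords} Saddle point problems $\cdot$ Inertial dynamics $\cdot$ Tikhonov regularization $\cdot$ Minimal norm solution

\section{Introduction}

Many models in imaging, learning and constrained optimization are min-max problems with more than one solution. A vanishing Tikhonov term is the standard way to steer a dynamical system towards the solution of least norm.

We consider the problem
\begin{equation}\label{PD}
\min_{x\in\R^n}\max_{y\in\R^m}\ \cL(x,y):=f(x)+\ip{Kx}{y}-g(y),
\end{equation}
where $f$ and $g$ are convex and continuously differentiable and $K$ is linear. The set $\Omega$ of saddle points is closed and convex. We assume that it is nonempty and write $\bar z=\operatorname{Proj}_\Omega0$ for its unique element of minimal norm.

Zeng et al.\ \cite{ZLC} introduced inertial primal-dual dynamics with an extrapolated coupling term for linearly constrained problems, and He et al.\ \cite{HHF} studied such dynamics for problem \eqref{PD}. Sun, He and Long \cite{SHL} added Tikhonov terms and arrived at the system
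\begin{equation}\label{dyn}
\begin{cases}
\ddot x+\frac{\alpha}{t^q}\dot x+\beta(t)\Big(\nabla_x\cL\big(x,y+\frac{t^q}{\alpha-1}\dot y\big)+\frac{c}{t^p}x\Big)=0,\\[1ex]
\ddot y+\frac{\alpha}{t^q}\dot y-\beta(t)\Big(\nabla_y\cL\big(x+\frac{t^q}{\alpha-1}\dot x,y\big)-\frac{c}{t^p}y\Big)=0,
\end{cases}
\qquad t\ge t_0>0.
\end{equation}
As in \cite{SHL}, we assume throughout that $\alpha>1$, $0<q<1$, $p>0$, $c>0$, and that $\beta$ is positive, nondecreasing and $C^1$. Their main result \cite[Theorem 4.1]{SHL} supposes that, for a constant $M>0$,
\begin{gather}
\frac{\dot\beta(t)}{\beta(t)}\le\frac{\alpha-1}{t^q}-\frac Mt,\label{H1}\\
\lim_{t\to+\infty}t^{M-p}\beta(t)=+\infty,\label{H2}\\
\int_{t_0}^{+\infty}t^{-q-p}\beta(t)\,dt<+\infty.\label{H3}
\end{gather}
It asserts that every global solution $z=(x,y)$ satisfies $\liminf_{t\to+\infty}\|z(t)-\bar z\|=0$, and that $z(t)\to\bar z$ if $z(t)$ eventually stays in the open ball $\mathbb B(0,\|\bar z\|)$ or in its complement. The proof combines a rate theorem, a shifted energy, a Tikhonov approximation curve and a division into three cases in the manner of \cite{ACR}.

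Two points in that proof need care. First, it uses an inequality, \cite[(34)]{SHL}, that is derived for
\begin{equation}\label{range}
0<M\le q\Big(1+\frac1{2\alpha-1}\Big),\qquad\text{so that }M<2q.
\end{equation}
Some restriction is necessary, because the assertion is false for arbitrary $M$ (Example \ref{ex1}). Second, the proof identifies $\Omega$ with the set of minimizers of the primal-dual gap, which can be larger (Example \ref{ex2}). A complete proof therefore needs an argument for the coupling term.

Several later works avoid the ball condition for other systems. Zhang and Zhang \cite{ZZ} use extrapolation that is linear in $t$ and track the saddle point of the regularized Lagrangian, under conditions on the motion of that point. Variants with Hessian-driven damping are treated in \cite{SHL2,ZZ2,LX2}, and linearly constrained problems in \cite{LX1}. Li, He and Xiao \cite{LHX} prove convergence to the minimal norm minimizer for
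\[
\ddot x+\frac{\alpha}{t^q}\dot x+\nabla f(x)+\frac c{t^p}x=0
\]
when $q<1$ and $p\le q+1$, and they also treat $q=1$.

The arguments closest to ours are those of \cite{LX2,LHX}. They center an energy at $\bar z$, prove boundedness, locate the cluster points, and return to the energy to conclude. For first-order flows this plan goes back to Cominetti, Peypouquet and Sorin \cite{CPS}. We follow the same plan, and we weight the gap and the Tikhonov term as in \cite{LHX}. Those results do not cover \eqref{dyn}: there is no coupling or time scaling in \cite{LHX}, while in \cite{LX2} the Hessian term supplies the residual estimate that locates the cluster points. The energy of \cite{LHX} has four terms and an adjustable parameter, and is estimated separately for each of its two uses. The energy in our Theorem \ref{main} has three terms and no parameter, and a single inequality serves both purposes.

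Our contributions are the following.
\begin{itemize}
\item[(a)] We prove that $z(t)\to\bar z$ whenever $c\,t^{2q-p}\beta(t)\ge\alpha-1$ for large $t$ (Theorem \ref{main}). This contains the theorem of \cite{SHL} for all $M\le2q$, hence on the whole range \eqref{range}, and it needs neither \eqref{H1}, nor \eqref{H3}, nor the ball condition.
\item[(b)] We settle all other values of $M$. Under \eqref{H1} and \eqref{H2}, the assertion of \cite{SHL} holds for every problem \eqref{PD} if and only if $\int_{t_0}^{+\infty}t^{q-p}\beta(t)\,dt=+\infty$, and then the whole trajectory converges (Corollary \ref{all}).
\item[(c)] We recover the convergence rates of \cite[Theorems 3.1 and 3.2]{SHL} from one estimate (Theorem \ref{rates}).
\end{itemize}

Section 2 rewrites the system and derives the basic inequality. Section 3 deals with the rates and Section 4 with strong convergence. Section 5 contains the two examples. The proof of Theorem \ref{main} does not use Section 3.

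\section{Preliminaries}

Let $z=(x,y)$ be a global $C^2$ solution of \eqref{dyn} and fix $z^*=(x^*,y^*)\in\Omega$. On $\R^n\times\R^m$ define
\[
\Phi(x,y)=\cL(x,y^*)-\cL(x^*,y),\qquad S(x,y)=(K^*y,-Kx).
\]
The primal-dual gap $\Phi$ is convex and $C^1$, with $\Phi\ge0=\Phi(z^*)$. The operator $S$ is skew-symmetric. Since $\nabla\Phi(x,y)=(\nabla f(x),\nabla g(y))+Sz^*$, the optimality conditions for \eqref{PD} read
\begin{equation}\label{kkt}
\zeta\in\Omega\iff\nabla\Phi(\zeta)+S(\zeta-z^*)=0.
\end{equation}

We use the coefficients
\[
\theta=\frac{t^q}{\alpha-1},\qquad\eps=\frac c{t^p},\qquad B=\theta^2\beta,\qquad\mu=B\eps,\qquad b=\frac{1-qt^{q-1}}{\alpha-1},
\]
and the new time $\tau=\frac{\alpha-1}{1-q}t^{1-q}$. \emph{A prime denotes $\frac d{d\tau}=\theta\frac d{dt}$.} Note that $B$ increases to $+\infty$ and $b$ increases to $1/(\alpha-1)$, and that
\begin{equation}\label{eta}
\eta:=-\frac{\eps'}{\eps}=\frac{p\theta}t\to0,\qquad\frac{\mu'}\mu=\frac{B'}B-\eta\ge-\eta.
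\end{equation}
We only consider times so large that $b\ge1/\alpha$. Along the trajectory put
\[
u=z-z^*,\qquad w=u+u',\qquad\phi=\Phi(z),\qquad\psi=\tfrac12\big(\|z\|^2-\|z^*\|^2\big).
\]
Multiply \eqref{dyn} by $\theta^2$ and use $\theta^2\ddot z=u''-\dot\theta u'$. The system becomes
\begin{equation}\label{sys}
w'+bu'+B\big(\nabla\Phi(z)+Sw\big)+\mu z=0.
\end{equation}
Now take the inner product with $w$. We have $\ip{Sw}w=0$ and $\ip zw=\psi'+\psi+\frac12\|u\|^2$, and convexity gives $\ip{\nabla\Phi(z)}w\ge\phi'+\phi$. Hence
\begin{equation}\label{basic}
\tfrac12\big(\|w\|^2\big)'+B(\phi'+\phi)+\mu(\psi'+\psi)\le-b\ip{u'}w-\tfrac\mu2\|u\|^2.
\end{equation}

We also need a standard comparison principle (cf.\ \cite{CPS}).

\begin{lemma}\label{comp}
Suppose that $V'\le k(h-V)$ for large $\tau$, where $V$ is $C^1$, $k>0$ is continuous and $h$ is bounded above. Then $V$ is bounded above. If $\int^{+\infty}k\,d\tau=+\infty$, then $\limsup V\le\limsup h$.
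\end{lemma}

\begin{proof}
For any real $L>\limsup h$, the function $(V-L)\exp\int^\tau k$ is eventually nonincreasing. Thus $V\le L+C_L\exp(-\int^\tau k)$ for large $\tau$, with a constant $C_L\ge0$.
\end{proof}

\section{Convergence rates of the gap and the velocity}

This section derives both rate theorems of \cite{SHL} from \eqref{basic}. Up to a constant factor, the energy $E$ below is the first of the energies used there. Put $Q=\frac12\|w\|^2+\frac b2\|u\|^2$. Since $\ip{u'}w=\frac12(\|u\|^2)'+\|u'\|^2$ and $b'\ge0$, inequality \eqref{basic} gives
\begin{equation}\label{Q}
Q'+B(\phi'+\phi)+\mu(\psi'+\psi)\le\frac{b'}bQ-b\|u'\|^2-\frac\mu2\|u\|^2.
\end{equation}

\begin{theorem}\label{rates}
Let $z$ be a global solution of \eqref{dyn}, let $z^*\in\Omega$, and suppose that \eqref{H1} holds for large $t$ with some $M>0$.
\begin{itemize}
\item[\rm(i)] If $M\ge2q$ and $\int_{t_0}^{+\infty}t^{q-p}\beta(t)\,dt<+\infty$, then $z$ is bounded and
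\[
\Phi(z(t))=O\Big(\frac1{t^{2q}\beta(t)}\Big),\qquad\|\dot z(t)\|=O(t^{-q}),\qquad\int_{t_0}^{+\infty}t^q\|\dot z(t)\|^2dt<+\infty.
\]
\item[\rm(ii)] If \eqref{H3} holds, then $\Phi(z(t))=o(1/\beta(t))$ and $\frac{\alpha-1}{t^q}(z(t)-z^*)+\dot z(t)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Decreasing $M$ preserves \eqref{H1}, so we may assume $M\le2q$, with equality in (i). Condition \eqref{H1} says that $B'/B\le1+\delta$, where $\delta=(2q-M)\theta/t\ge0$. Then also $\mu'/\mu\le1+\delta$. By \eqref{Q}, the energy $E=Q+B\phi+\frac\mu2\|z\|^2$ satisfies
\[
E'+b\|u'\|^2\le\Big(\frac{b'}b+\delta\Big)E+\frac\mu2\|z^*\|^2.
\]
Multiply by the integrating factor $t^{M-2q}/b$ and integrate. For large $T$ and $t\ge T$ we get
\begin{equation}\label{int}
\frac{t^{M-2q}E(t)}{b(t)}+\int_T^t\frac{s^{M-q}\|\dot z(s)\|^2}{\alpha-1}\,ds\le\frac{T^{M-2q}E(T)}{b(T)}+\frac{\alpha c\|z^*\|^2}{2(\alpha-1)}\int_T^ts^{M-q-p}\beta(s)\,ds.
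\end{equation}
In case (i) the right side is bounded. Hence so are $u$, $B\phi$, $\theta\dot z=w-u$ and the integral on the left. In case (ii), divide by $t^M$. By \eqref{H3} and dominated convergence, $E/\theta^2\to0$. Hence $\beta\phi\to0$ and $w/\theta\to0$.
\end{proof}

\section{Strong convergence to the minimal norm saddle point}

In this section $z^*=\bar z$ unless stated otherwise. A vanishing gap controls only the first term in \eqref{kkt}. The next lemma reads off the second term from the equation. Related arguments for dynamics without regularization appear in \cite{BN,HF}.

\begin{lemma}\label{cluster}
If $z$ is bounded and $\phi+\frac{\|w\|^2}{2B}\to0$, then every cluster point of $z$ lies in $\Omega$. In particular, $\liminf\psi\ge0$.
\end{lemma}

\begin{proof}
Every cluster point minimizes $\Phi$, so $\nabla\Phi(z)\to0$. By \eqref{kkt} it remains to show that $Su\to0$. Since $w/B\to0$, it suffices to show that $v:=Su+w/B\to0$. By \eqref{sys},
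\[
v'+v=\Big[\frac{w-b(w-u)}B-\nabla\Phi(z)-\eps z\Big]-\frac{B'}{B^2}\,w.
\]
The bracket tends to $0$. The last term is integrable in $\tau$, because its norm is eventually at most $B'B^{-3/2}$. Therefore
\[
v(\tau)=e^{\tau_1-\tau}v(\tau_1)+\int_{\tau_1}^\tau e^{s-\tau}(v'+v)(s)\,ds\to0.
\]
Finally, $\liminf\psi\ge0$ because every point of $\Omega$ has norm at least $\|\bar z\|$.
\end{proof}

We come to the main result. Its hypothesis follows from \eqref{H2} whenever $M\le2q$.

\begin{theorem}\label{main}
Suppose that $c\,t^{2q-p}\beta(t)\ge\alpha-1$ for large $t$. Then every global solution of \eqref{dyn} satisfies
\[
\lim_{t\to+\infty}\|z(t)-\bar z\|=0\qquad\text{and}\qquad\Phi(z(t))=o(t^{-p}).
\]
\end{theorem}

\begin{proof}
Consider the energy
\[
V=\psi+\frac\phi\eps+\frac{\|w\|^2}{2\mu}.
\]
The hypothesis gives $\mu\ge1/(\alpha-1)\ge b$. As $2\ip{u'}w\ge\|w\|^2-\|u\|^2$, the right side of \eqref{basic} is then at most $-\frac b2\|w\|^2$. Dividing \eqref{basic} by $\mu$ and using \eqref{eta}, we obtain
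\[
V'\le-\psi-(1-\eta)\frac\phi\eps-(b-\eta)\frac{\|w\|^2}{2\mu}.
\]
Both $1-\eta$ and $b-\eta$ eventually exceed $1/\alpha$, and from then on
\begin{equation}\label{key}
\alpha V'+V\le-(\alpha-1)\psi.
\end{equation}

Since $\psi\ge-\frac12\|\bar z\|^2$, Lemma \ref{comp} shows that $V$ is bounded above. As $\psi\le V$, the trajectory is bounded, and $\phi+\frac{\|w\|^2}{2B}=\eps(V-\psi)\to0$. By Lemma \ref{cluster}, all cluster points lie in $\Omega$ and $\liminf\psi\ge0$.

Now \eqref{key} and Lemma \ref{comp} give $\limsup V\le0$, so $\psi\to0$ and $V\to0$. Thus every cluster point is a saddle point of norm $\|\bar z\|$, and so equals $\bar z$. Moreover, $\phi/\eps\le V-\psi\to0$.
\end{proof}

This proves the theorem of \cite{SHL} on the range \eqref{range}. For $M>2q$ the coefficient $\mu$ may be small, and the outcome depends on the condition
\begin{equation}\label{div}
\int_{t_0}^{+\infty}t^{q-p}\beta(t)\,dt=+\infty,\qquad\text{that is,}\qquad\int^{+\infty}\mu\,d\tau=+\infty.
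\end{equation}
This is the analogue of the slow decay condition of Attouch and Czarnecki \cite{AC} for the heavy ball system. The argument above still works if we divide by $b(1+\mu)$ instead of $\mu$.

\begin{theorem}\label{large}
Suppose that \eqref{H1} holds for large $t$ with some $M\ge2q$.
\begin{itemize}
\item[\rm(i)] Every global solution of \eqref{dyn} is bounded and has all its cluster points in $\Omega$.
\item[\rm(ii)] If \eqref{div} holds, then every global solution converges to $\bar z$.
\item[\rm(iii)] If \eqref{div} fails, $\Omega\ne\{\bar z\}$, and $\nabla f$ and $\nabla g$ are Lipschitz continuous, then some global solution satisfies $\liminf_{t\to+\infty}\|z(t)-\bar z\|>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{H1}, $\gamma:=B'/B\in[0,1]$ for large $t$. Put
\[
\sigma=\frac\mu{1+\mu},\qquad N=b(1+\mu),\qquad W=\frac{Q+B\phi+\mu\psi}N,\qquad\psi^\pm=\max\{\pm\psi,0\}.
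\]
Since $\sigma\le\min\{1,\mu\}$ and $Q\le\|u'\|^2+(1+\frac b2)\|u\|^2$, there is a constant $\kappa\in(0,\frac12]$ such that $b\|u'\|^2+\frac\mu2\|u\|^2\ge2\kappa\sigma Q$. From \eqref{Q} and $N'/N=b'/b+\sigma(\gamma-\eta)$ we get
\[
N(W'+\kappa\sigma W)\le-\sigma(\kappa+\gamma-\eta)Q-\lambda B\phi-(\lambda+\eta)\mu\psi,
\]
where $\lambda=(1-\sigma)(1-\gamma)+\sigma(1-\kappa-\eta)+b'/b$. Both $\eta$ and $b'$ are positive and tend to $0$. So eventually $\eta\le\kappa$ and $0\le\lambda\le\lambda+\eta\le2$. As $\mu/N=\sigma/b\le\alpha\sigma$, it follows that
\begin{equation}\label{key2}
W'+\kappa\sigma W\le2\alpha\sigma\psi^-.
\end{equation}
The definition of $W$ also gives
\begin{equation}\label{low}
W+\alpha\psi^-\ge\frac{Q+B\phi+\mu\psi^+}N\ge\frac{1-\sigma}2\|u\|^2+\frac\sigma b\psi^+\ge\min\Big\{\frac12\|u\|^2,(\alpha-1)\psi^+\Big\}.
\end{equation}
Since $\psi^-\le\frac12\|\bar z\|^2$, Lemma \ref{comp} and \eqref{key2} show that $W$ is bounded above. By \eqref{low}, $z$ is bounded and $\phi+\frac{\|w\|^2}{2B}=O(N/B)=O(1/B+\eps)\to0$. Lemma \ref{cluster} yields (i), and also $\psi^-\to0$.

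(ii) We first check that $\int^{+\infty}\sigma\,d\tau=+\infty$. If eventually $\mu\le1$, then $\sigma\ge\mu/2$ and \eqref{div} applies. Otherwise $\mu>1$ at arbitrarily large times $t=s$. Since $t^p\mu$ increases, $\mu\ge2^{-p}$ for $t\in[s,2s]$, and the $\tau$-length of these intervals tends to $+\infty$.

Now \eqref{key2} and Lemma \ref{comp} give $\limsup W\le0$. By \eqref{low}, each cluster point either equals $\bar z$ or has norm at most $\|\bar z\|$. It lies in $\Omega$, so it equals $\bar z$.

(iii) Take $z^*\in\Omega\setminus\{\bar z\}$ and a large $T$. By the Cauchy--Lipschitz theorem, \eqref{dyn} has a solution on $[t_0,+\infty)$ with $z(T)=z^*$ and $\dot z(T)=0$. For this solution $E(T)=\frac12\mu(T)\|z^*\|^2$. Since $\beta$ is nondecreasing, $T^{2q-p}\beta(T)\le2^p\int_T^{2T}s^{q-p}\beta(s)\,ds$ for $T\ge1$. Hence \eqref{int} with $M=2q$ gives
\[
\sup_{t\ge T}\|z(t)-z^*\|^2\le C\int_T^{+\infty}s^{q-p}\beta(s)\,ds,
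\]
with $C$ independent of $T$. For large $T$ the right side is less than $\|z^*-\bar z\|^2$.
\end{proof}

The two theorems together decide the statement of \cite{SHL} for every $M$.

\begin{corollary}\label{all}
Suppose that \eqref{H1} and \eqref{H2} hold for some $M>0$. If \eqref{div} holds, as it always does when $M\le q+1$, then every global solution of \eqref{dyn} converges to $\bar z$. If \eqref{div} fails, this remains true when $\Omega=\{\bar z\}$, but for every other problem with Lipschitz gradients some solution has $\liminf_{t\to+\infty}\|z(t)-\bar z\|>0$.
\end{corollary}

\begin{proof}
If $M\le q+1$, then \eqref{H2} gives $t^{q-p}\beta(t)\ge1/t$ for large $t$, and \eqref{div} follows. Apply Theorem \ref{main} if $M\le2q$ and Theorem \ref{large} otherwise.
\end{proof}

For a power $\beta(t)=t^r$, condition \eqref{H1} holds for large $t$ with any $M$, so Theorem \ref{large} takes the following form.

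\begin{corollary}
Let $\beta(t)=t^r$ with $r\ge0$. The global solutions of \eqref{dyn} converge to $\bar z$ for every problem \eqref{PD} if and only if $p\le r+q+1$.
\end{corollary}

For $r=0$ this agrees with the range obtained in \cite{LHX} for unconstrained minimization.

\section{Examples}

The following examples justify the two comments on \cite{SHL} made in the introduction.

\begin{example}\label{ex1}
Let $n=m=1$, $f=g=0$ and $K=0$, so that $\bar z=(0,0)$. Take $t_0=1$, $\alpha=5$, $q=\frac12$, $p=\frac52$, $c=1$ and
\[
\beta(t)=\big(5-2t^{-1/2}\big)\frac t{t+1}.
\]
This function is positive, increasing and bounded, and for $t\ge1$
\[
\frac{\dot\beta(t)}{\beta(t)}=\frac{t^{-3/2}}{5-2t^{-1/2}}+\frac1{t(t+1)}\le\frac1t\le\frac4{\sqrt t}-\frac3t.
\]
Thus \eqref{H1}--\eqref{H3} hold with $M=3$. The functions $x(t)=y(t)=1+1/t$ solve \eqref{dyn}, because
\[
\ddot x+5t^{-1/2}\dot x+t^{-5/2}\beta x=2t^{-3}-5t^{-5/2}+t^{-5/2}\big(5-2t^{-1/2}\big)=0.
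\]
This trajectory converges to $(1,1)\ne\bar z$. So \eqref{H1}--\eqref{H3} with unrestricted $M$ do not imply $\liminf\|z(t)-\bar z\|=0$.
\end{example}

\begin{example}\label{ex2}
Let $n=m=1$ and $\cL(x,y)=xy-y$. Then $\Omega=\{(1,0)\}$, while $\Phi$ vanishes identically. The minimizer of $\Phi+\frac\eps2\|\cdot\|^2$ is the origin for every $\eps>0$, so it does not tend to $\bar z$. The gap alone therefore cannot locate the cluster points, which is why Lemma \ref{cluster} uses the equation.
\end{example}

\section{Conclusion}

The strong convergence theorem of \cite{SHL}, on the range of $M$ used in its proof, follows from inequality \eqref{key} and a short lemma on cluster points, and it holds without the ball condition. For larger $M$, a reweighted energy shows that \eqref{div} is the exact condition for selecting the minimal norm solution. Theorem \ref{main} allows $\beta$ to grow arbitrarily fast. We do not know how far the growth condition \eqref{H1} can be relaxed in Theorem \ref{large}.

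\end{document}
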